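# On the Number of Radial Basis Functions Selected by Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niyogi and Girosi studied least squares over Gaussian networks with $n$ moving centers, fixed width and total output weight at most $M$. From an upper bound on the error they recommended about $l^{1/3}$ nodes for $l$ examples. We study the number $\hat n$ of nodes beyond which the empirical risk stops decreasing. Under Gaussian noise of variance $\sigma^2$, for all inputs in $R^k$ and all targets, $E\hat n\le 1+27(lk\ln(2k)M^2/\sigma^2)^{1/3}$, with an exponential tail bound. For $M=\sigma$, the worst case over inputs and unrestricted targets is $\min\{(kl)^{1/3},l^{1/2}\}$, within a factor $O((\ln 2k)^{1/3})$. For independent noise whose density has regularity index $q\ne2$, the worst-case exponent of $l$ in fixed dimension is exactly $\max\{1/3,1/(q+1)\}$. Uniform noise gives $1/2$, and two-valued noise gives $1$. Finally, under Gaussian noise and for every set of inputs, $E\hat n$ is at most of order $k^2\ln^2(2l(1+M/\sigma))$ times the smallest size that can match the worst-case accuracy of least squares at those inputs.

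## 1 Introduction

A learner who fits a network to examples must decide how large it should be. In the usual account, a small network cannot represent the target, a large one follows the noise, and the learner has to find a size in between.

Niyogi and Girosi [14] made this account quantitative for Gaussian Radial Basis Function networks with bounded total weight. For $n$ nodes, $l$ examples and $k$ input variables, they bounded the generalization error, with confidence $1-\delta$, by

$$O\left(\frac1n\right)+O\left(\left[\frac{nk\ln(nl)-\ln\delta}{l}\right]^{1/2}\right).\tag{1}$$

This expression is smallest when $n$ is of order $(l/(k\ln l))^{1/3}$. It rises after that point, and it diverges for $n=l$. They asked for corresponding lower bounds. They also observed that neither structural risk minimization nor regularization is guaranteed to return a network of minimal size.

The rising part of (1) charges the learner for all $n$ nodes, whether or not the fitted network uses them. This suggests the following question.

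*If least squares is offered as many nodes as it wants, how many does it take?*

Call this number $\hat n$. Convexity gives $\hat n\le l$ [2, 6], and we know of no better bound that holds for all inputs and all targets. We show that noise with a regular density makes $\hat n$ much smaller. In fixed dimension, at a fixed level of Gaussian noise, it is $O(l^{1/3})$, and this order is attained. Least squares therefore stops by itself at the exponent that Niyogi and Girosi proposed to enforce. The exponent depends on the regularity of the noise density, and we determine how.

Section 2 defines $\hat n$, and section 3 describes the noise. Section 4 states the results, which are proved in the appendices. Section 5 discusses their scope and earlier work, section 6 draws consequences for the choice of a network, and section 7 concludes.

## 2 Definitions and Statement of the Problem

### 2.1 Networks and the Empirical Risk

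After rescaling the inputs and the weights, the basis function is $G(x)=e^{-|x|^2/2}$ on $R^k$. The classes of [14] are

$$H_n=\Big\{\sum_{j=1}^n\beta_jG(\cdot-t_j):\ \sum_j|\beta_j|\le M,\ t_j\in R^k\Big\},\qquad \mathcal F=\{\lambda*G:\ |\lambda|(R^k)\le M\},$$

where $\lambda$ is a signed measure and $H_0=\{0\}$. Given examples $(x_i,y_i)$, $i\le l$, the estimator $\hat f_{n,l}$ minimizes over $H_n$ the empirical risk

$$I_{\rm emp}[f]=\frac1l\sum_i(y_i-f(x_i))^2 .$$

We write $\hat f$ for a minimizer over all of $\mathcal F$. These minimizers exist, and the values $\hat f(x_i)$ are unique (appendix A). We put $\|f\|_l^2=\frac1l\sum_if(x_i)^2$.

### 2.2 The Problem

The *selected size* is

$$\hat n=\min\Big\{n:\ \min_{H_n}I_{\rm emp}=\min_{\mathcal F}I_{\rm emp}\Big\}.$$

For $n\ge\hat n$, the estimator $\hat f_{n,l}$ minimizes the empirical risk over the whole of $\mathcal F$. We want upper and lower bounds on the random variable $\hat n$.

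## 3 Stating the Problem for Noisy Data

Unless we say otherwise, the inputs $x_i\in R^k$ are fixed and arbitrary, and

$$y_i=\mu_i+\eta_i$$

with arbitrary numbers $\mu_i$ and independent noise variables $\eta_i$. Usually $\mu_i=f_0(x_i)$ for a target $f_0$, but we do not assume $f_0\in\mathcal F$. Upper bounds for random inputs follow by conditioning.

For a probability density $p$ on the line, define

$$\rho(s)=\sup\{r\ge0:\ p(u)\le2p(u')\ \text{ for all }u,u'\in(s-r,s+r)\}.$$

This is the scale on which $p$ is roughly constant near $s$. It is a 1-Lipschitz function of $s$.

**Definition 3.1** *The noise is regular of index $q>0$ at scale $\sigma>0$ if each $\eta_i$ has a density whose function $\rho_i$ satisfies*

$$\Pr\{\rho_i(\eta_i)\le r\}\le(r/\sigma)^q\qquad\text{for all }r>0 .$$

The $\eta_i$ may have different distributions, and no moments are required. Laplace and Cauchy noise are regular of every index, at a suitable scale, because $\rho$ is bounded below. The same holds for standard Gaussian noise, where $\rho(s)\ge c/(1+|s|)$.

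The noise in [14] is bounded. A basic bounded family is

$$p_q(s)=\tfrac q2(1-|s|)^{q-1},\qquad|s|<1.\tag{2}$$

Here $\rho(s)\ge c_q(1-|s|)$ and $\Pr\{1-|\eta|\le u\}=u^q$ for $u\le1$. So $p_q$ is regular of index $q$ at a scale depending only on $q$. Uniform noise is the case $q=1$.

## 4 Main Results

Throughout, $\kappa=k\ln(2k)$. The letters $c,C$ denote positive absolute constants, and $c_q,C_q$ depend only on $q$.

**Theorem 4.1** *Let the $\eta_i$ be $N(0,\sigma^2)$, and put*

$$B=\min\Big\{27\big(\kappa lM^2/\sigma^2\big)^{1/3},\ 4\sqrt l\,M/\sigma\Big\}.$$

*For all inputs and all $\mu\in R^l$, we have $E\hat n\le1+B$. For $0<\delta<1$, with probability at least $1-\delta$,*

$$\hat n\le n_0:=1+5B+11\ln(2/\delta).$$

**Theorem 4.2** *Let the noise be regular of index $q$ at scale $\sigma$, and put $b=\sqrt\kappa\,M/\sigma$. For all inputs and all $\mu\in R^l$,*

$$E\hat n\le1+C_q\cdot\begin{cases}(lb^2)^{1/3},&q>2,\\ (lb^2)^{1/3}\ln(2+l/b),&q=2,\\ (lb^q)^{1/(q+1)},&q<2.\end{cases}$$

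**Theorem 4.3** *Let $M=1$, $k\ge1$ and $l\ge32$, and let the $\eta_i$ be identically distributed. In (a) and (b) the target is $f_0=0$, and the inputs are drawn independently of each other and of the noise.*

*(a) If the noise has a density, mean zero and variance at most 1, some input density gives $E\hat n\ge c\,l^{1/3}$.*

*(b) If the noise has density $p_q$, some input density gives $E\hat n\ge c\,l^{1/(q+1)}$. If the noise is uniform on $\{-1,1\}$, some input density gives $E\hat n\ge c\,l$.*

*(c) If the noise is $N(0,1)$, there are fixed inputs and a target $f_0$, not required to lie in $\mathcal F$, for which $E\hat n\ge c\min\{(kl)^{1/3},l^{1/2}\}$.*

The next result concerns each set of inputs separately. Let

$$\mathcal E=\sup_{f_0\in\mathcal F}E\|\hat f-f_0\|_l^2,\qquad n_*=\min\Big\{n\ge1:\ \sup_{f_0\in\mathcal F}\min_{h\in H_n}\|h-f_0\|_l^2\le\mathcal E\Big\}.$$

For $1\le n<n_*$, every estimator with values in $H_n$ has a larger worst-case error at these inputs than $\hat f$, even if it is told the target.

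**Theorem 4.4** *Let the $\eta_i$ be $N(0,\sigma^2)$, and put $L=k\ln(2l(1+M/\sigma))$. For every set of inputs and all $\mu\in R^l$,*

$$E\hat n\le CL^2n_* .$$

For inputs with a density, the small network is typically the only minimizer.

**Corollary 4.5** *Let the inputs be drawn independently from a density on $R^k$, and let the noise assumptions hold conditionally on the inputs.*

*(a) Under the assumptions of theorem 4.1, suppose $(k+1)(n_0+1)<l$. With probability at least $1-\delta$, the minimizer $\hat f$ is unique, and $\hat f_{n,l}=\hat f$ on all of $R^k$ for every $n\ge n_0$.*

*(b) Under the assumptions of theorem 4.2, with $k,M,\sigma,q$ fixed, $\hat f$ is unique with probability tending to one as $l\to\infty$.*

## 5 Remarks

### 5.1 Observations on the Main Results

- No sparsity or smoothness of the target is assumed. The small size is produced by the weight bound and the noise together.
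- Heavy tails do no harm to the size. Cauchy noise gives $O(l^{1/3})$ nodes, whereas the jumps of the uniform density can force order $l^{1/2}$.
- The lower bounds use widely separated inputs, chosen according to $l$. For inputs in a fixed ball, Gaussian noise and fixed $k,M,\sigma$, the same method gives $E\hat n=O((\ln l/\ln\ln l)^k)$. See the end of section D.1.

### 5.2 Extensions

- Two gaps remain between the upper bounds and theorem 4.3: a factor $(\ln2k)^{1/3}$, and a factor $\ln l$ at the critical index $q=2$.
- Theorem 4.3(c) uses a target far outside $\mathcal F$. We do not know whether the worst case grows with $k$ when $f_0\in\mathcal F$.
- Appendix B and the inequalities (6) below hold for any compact dictionary. For another activation function, only the quantity $w$ defined there has to be estimated again.
- Our results concern global minimizers. We make no claim about the cost of finding them.

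### 5.3 Connections with Other Results

- It is known that, with bounded total weight, the estimation error has a bound of order $l^{-1/2}$ independent of $n$ [1]. Such bounds do not limit the number of nodes in the fitted network.
- Representer theorems give a solution with at most $l$ nodes [2, 6]. Support recovery theorems give the exact number of nodes of a sparse target, under small noise and nondegeneracy assumptions [4, 5].
- The link between sparsity and Stein's degrees of freedom [20] is not new. Meyer and Woodroofe [13] used it for projections onto polyhedral cones, including an $l^{1/3}$ bound in isotonic regression. See [22, 23] for the Lasso and [9] for general convex sets. The closest work on moving centers is by Poon and Peyré [17]. They compute the degrees of freedom and bound it above in terms of the number of nodes. We use an inequality in the opposite direction.
- Polyanskiy and Wu [16] found that the nonparametric maximum likelihood estimator of a one-dimensional subgaussian Gaussian mixture has $O(\ln l)$ components, and called this self-regularization. Han, Shen and Wu [7] treat all dimensions for means in a bounded cube. Jiang [8] obtains polylogarithmic sparsity by randomly reweighting the likelihood. These results concern density estimation with light tails. Our setting is regression with unrestricted inputs and targets, where the answer is a power of $l$ determined by the noise.
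- The functional $W$ below is an offset complexity [12]. Bounding such a quantity by first projecting out a few directions is an idea found in [3]. Appendix C also draws on the relation between small-ball probabilities and entropy [10]. Positive definiteness and separated clusters are used in a related way for kernel coresets [15]. The dimension count in section D.5 follows Sontag [19].

## 6 Implications of the Theorems in Practice

### 6.1 Growth of the Selected Size

Fix $k$, take $M=1$, and fix the noise distribution. Theorems 4.1–4.3 give the following worst-case orders.

| Noise | Order of $E\hat n$ |
|---|---|
| Gaussian or Laplace of unit variance, or $p_q$ with $q>2$ | $l^{1/3}$ |
| $p_q$ with $q<2$ | $l^{1/(q+1)}$ |
| Uniform on $[-1,1]$ | $l^{1/2}$ |
| Uniform on $\{-1,1\}$ | $l$ |

Niyogi and Girosi compare the schedules $n=l^r$ through the bound (1). Suppose the inputs have a density and the noise is regular of index $q>2$. By theorem 4.2, Markov's inequality and corollary 4.5, any two schedules with $r>1/3$ return the same function with probability tending to one. In this range the true error curve is exactly flat, although (1) rises.

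### 6.2 Discrete Responses

The last row of the table shows that binary labels can lead to very large networks. There is a simple remedy. In the model of [14], where $|y|\le M$, add independent $N(0,M^2)$ noise to the responses before fitting. This leaves the regression function unchanged. Theorem 4.1, applied conditionally on the original data, then gives $E\hat n\le1+27(\kappa l)^{1/3}$ for every distribution of the examples.

## 7 Conclusion

For Gaussian networks with bounded total weight, regular noise limits the number of nodes that least squares uses, whatever the inputs and the target. In fixed dimension the worst-case exponent is $1/3$ above regularity index 2, and it increases to 1 as the index falls to zero. Under Gaussian noise the selected size is also within a factor $O(L^2)$ of the size needed for the same worst-case accuracy at the given inputs.

## A Notations and Quoted Results

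- $z$ is a standard Gaussian vector in $R^l$, and $\gamma$ is its law. The Euclidean norm is $|\cdot|$.
- $g_t=(G(x_i-t))_{i\le l}$, and $\|a\|_*=\sup_t|\langle a,g_t\rangle|$ for $a\in R^l$.
- $\mathcal A=\{\pm Mg_t:t\in R^k\}\cup\{0\}$. This set is compact, because $g_t\to0$ as $|t|\to\infty$.
- $K_n$ and $K$ are the sets of vectors $(f(x_i))_{i\le l}$ with $f\in H_n$ and $f\in\mathcal F$. Thus $K_n$ consists of the convex combinations of $0$ and $n$ points of $\mathcal A$, and $K=\operatorname{conv}\mathcal A=K_{l+1}$. All these sets are compact.
- $\Pi$ is the Euclidean projection onto $K$. The fitted vector is $\Pi(y)$, and $\hat n=\min\{n:\Pi(y)\in K_n\}$.
- $J$ is the Jacobian of $\Pi$. Since $\Pi$ is 1-Lipschitz and is the gradient of a convex function, almost everywhere $J$ exists, is symmetric, and has eigenvalues in $[0,1]$.
- $F(y)$ is the set of maximizers over $u\in K$ of $\langle y-\Pi(y),u\rangle$. It contains $\Pi(y)$. Its affine dimension is $D=D(y)$.
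- $W(\eta)=\max_{v\in2K}(2\langle\eta,v\rangle-|v|^2)$, a convex function. For $I\subset\{1,\dots,l\}$, $W_I$ is the same function built from the inputs $(x_i)_{i\in I}$.

We use three facts about Gaussian measure.

**(G1)** Closed convex sets $A,A'$ that are symmetric about the origin satisfy $\gamma(A\cap A')\ge\gamma(A)\gamma(A')$ [18].

**(G2)** Every closed set $A$ satisfies $E\operatorname{dist}(z,A)^2\le2\ln(1/\gamma(A))$. This is Talagrand's transportation inequality [21], applied to $\gamma$ conditioned on $A$.

**(G3)** If $h$ is 1-Lipschitz and $u\ge0$, then $\Pr\{h(z)>Eh(z)+u\}\le e^{-u^2/2}$ [11].

## B Two Useful Properties of the Projection

**Claim B.1** *For every $y$, $\hat n\le1+D$. For almost every $y$, $\operatorname{tr}J\ge D$ and $\det(\mathrm{Id}+J)\ge2^D$.*

**Proof:** The face $F(y)$ is the convex hull of $\mathcal A\cap F(y)$. By Carathéodory's theorem, $\Pi(y)$ is a convex combination of at most $D+1$ points of $\mathcal A$.

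Let $u\in F(y)$ and $0\le s\le1$. The point $\Pi(y)+s(u-\Pi(y))$ lies in $F(y)$, so $y-\Pi(y)$ is an outer normal to $K$ there. Hence

$$\Pi\big(y+s(u-\Pi(y))\big)=\Pi(y)+s(u-\Pi(y)).$$

Wherever $J$ exists, it therefore fixes all the vectors $u-\Pi(y)$. These span a space of dimension $D$. The remaining eigenvalues are nonnegative. □

**Claim B.2** *For $\mu,\eta\in R^l$, the vector $v=\Pi(\mu+\eta)-\Pi(\mu)$ satisfies*

$$|v|^2\le\langle\eta,v\rangle\le W(\eta).$$

*If $\eta$ vanishes outside $I$, then also $\langle\eta,v\rangle\le W_I(\eta_I)$.*

**Proof:** The two projections satisfy $\langle\mu-\Pi(\mu),v\rangle\le0\le\langle\mu+\eta-\Pi(\mu+\eta),v\rangle$. Subtracting gives $|v|^2\le\langle\eta,v\rangle$. Hence $\langle\eta,v\rangle\le2\langle\eta,v\rangle-|v|^2$, and $v\in K-K=2K$. For the last assertion, use $|v_I|\le|v|$. □

## C A Useful Inequality

We now bound $EW$. For $v\in2K$ we have $\langle a,v\rangle\le2M\|a\|_*$. Completing the square gives

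$$W(z)\le|z-a|^2+4M\|a\|_*\qquad\text{for every }a\in R^l.\tag{3}$$

So we need a vector near $z$ whose correlation with every node is small. A union bound over the centers would cost a logarithm of $l$. We avoid this by asking only for an exponentially small probability of success, and then applying (G2).

**Claim C.1** *For every $\Lambda>0$,*

$$E\operatorname{dist}\big(z,\{a:\|a\|_*\le\Lambda\}\big)^2\le180\,\kappa l/\Lambda^2 .$$

**Proof:** Put $p=4\kappa\ge2$ and $\tau=\Lambda^2/(2e^2p)$.

*Smoothing.* Let $\alpha=1-1/(2k)$, $G_\alpha(x)=e^{-|x|^2/(2\alpha)}$ and $\phi(x)=(k/\pi)^{k/2}e^{-k|x|^2}$. Then $\phi$ is a probability density, $G=\alpha^{-k/2}\phi*G_\alpha$, and $\alpha^{-k}\le2$. With $h_s=(G_\alpha(x_i-s))_{i\le l}$, Jensen's inequality gives

$$|\langle a,g_t\rangle|^p\le2^{p/2}\int\phi(t-s)\,|\langle a,h_s\rangle|^p\,ds.\tag{4}$$

Also $\int|h_s|^2ds\le\pi^{k/2}l$.

*Removing large eigenvalues.* The matrix $\Gamma=(G_\alpha(x_i-x_j))$ is positive semidefinite and has trace $l$. Let $Q$ be the orthogonal projection onto the span of its eigenvectors with eigenvalue at most $\tau$. Then $\mathrm{Id}-Q$ has rank at most $l/\tau$. The kernel $G_\alpha$ is positive definite and $G_\alpha(0)=1$, so $\langle a,h_s\rangle^2\le a^T\Gamma a$ for all $a$. Taking $a$ in the range of $Q$ shows that $|Qh_s|^2\le\tau$.

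*Localizing.* Tile $R^k$ by the unit cubes $S$ of the integer lattice, and put $\phi_S(s)=\sup_{t\in S}\phi(t-s)$. Then

$$\int\phi_S\le(3\sqrt k)^k,\qquad\sum_S\phi_S(s)\le(3\sqrt k)^k .$$

Indeed, both quantities factor over the coordinates. Each factor of the first equals $1+\sqrt{k/\pi}$. Each factor of the second is at most $\sqrt{k/\pi}\,(1+2\sum_{j\ge0}e^{-j^2})$.

Let $\pi_S=\Pr\{\sup_{t\in S}|\langle Qz,g_t\rangle|>\Lambda\}$. We have $E|\langle Qz,h_s\rangle|^p\le(p|Qh_s|^2)^{p/2}$. So (4) and Markov's inequality give

$$\pi_S\le\Big(\frac{2p\tau}{\Lambda^2}\Big)^{p/2}\int\phi_S(s)\frac{|Qh_s|^2}{\tau}\,ds=(2k)^{-4k}\int\phi_S(s)\frac{|Qh_s|^2}{\tau}\,ds .$$

Since $(2k)^{-4k}(3\sqrt{\pi k})^k\le1/2$, it follows that $\pi_S\le1/2$ and $\sum_S\pi_S\le l/(2\tau)$.

*Combining the cubes.* Let $A=\{a:\|Qa\|_*\le\Lambda\}$. Applying (G1) to finitely many cubes and passing to the limit,

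$$\gamma(A)\ge\prod_S(1-\pi_S)\ge e^{-2\sum_S\pi_S}\ge e^{-l/\tau}.$$

By (G2), $E\operatorname{dist}(z,A)^2\le2l/\tau$. For $a\in A$, the vector $Qa$ belongs to the set in the claim, and

$$|z-Qa|^2\le|z-Qz|^2+|z-a|^2.$$

The expectation in the claim is therefore at most $3l/\tau=24e^2\kappa l/\Lambda^2$. □

**Claim C.2** *For every $\sigma>0$, $EW(\sigma z)\le\sigma^2B$, with $B$ as in theorem 4.1.*

**Proof:** Replacing $M$ by $M/\sigma$ reduces the claim to $\sigma=1$. By (3) and claim C.1, $EW\le180\kappa l/\Lambda^2+4M\Lambda$. The choice $\Lambda^3=90\kappa l/M$ gives $EW\le27(\kappa lM^2)^{1/3}$.

Positive definiteness also gives $\|z\|_*^2\le\sum_{i,j}z_iz_jG(x_i-x_j)$, whose expectation is $l$. Taking $a=z$ in (3) yields $EW\le4M\sqrt l$. □

## D Proofs of the Main Theorems

The upper bounds of theorems 4.1, 4.2 and 4.4 will be proved for $1+D$. This suffices by claim B.1.

### D.1 Bounding the size under Gaussian noise

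Rescale so that $\sigma=1$. Put $w=EW(z)$ and $v(z)=\Pi(\mu+z)-\Pi(\mu)$. Claims B.1 and B.2, with Gaussian integration by parts, give

$$ED\le E\operatorname{tr}J=E\langle z,v\rangle\le w,\qquad E|v|^2\le w.\tag{5}$$

For the tail bound, consider the map $z\mapsto z+v(z)$. It is Lipschitz, and it is injective because $\Pi$ is monotone. The change of variables formula gives

$$1\ge E\big[\det(\mathrm{Id}+J)\,e^{-\langle z,v\rangle-|v|^2/2}\big]\ge E\big[2^De^{-3W(z)/2}\big].$$

Hence $D\ln2\le\frac32W(z)+\ln(2/\delta)$ with probability at least $1-\delta/2$.

Let $\Pi'$ be the projection onto $2K$. Since $W(z)=|z|^2-\operatorname{dist}(z,2K)^2$, we have $\nabla W=2\Pi'$. Since $0\in2K$, we have $W\ge|\Pi'|^2$. Thus $\sqrt W$ is 1-Lipschitz. By (G3), $W(z)\le2w+4\ln(2/\delta)$ with probability at least $1-\delta/2$. Altogether,

$$ED\le w,\qquad\Pr\{D>5w+11\ln(2/\delta)\}\le\delta.\tag{6}$$

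Claim C.2 gives $w\le B$, which proves theorem 4.1. □

We also record the bound for bounded inputs. If $V\subset R^l$ is a subspace and $Q$ is the projection onto its orthogonal complement, then (3) with $a=Qz$ gives

$$w\le\dim V+4M\,E\sup_t|\langle z,Qg_t\rangle|.\tag{7}$$

Suppose $|x_i|\le R$. Let $V$ consist of the vectors $(G(x_i)h(x_i))_i$ with $h$ a polynomial of degree less than $m$. Expand $e^{x\cdot t}$ and use $|t|^je^{-|t|^2/2}\le\sqrt{j!}$. This gives

$$w\le m^k+4Ml\sum_{j\ge m}R^j/\sqrt{j!}.$$

The last term is at most 1 for some $m=O(\ln l/\ln\ln l)$, which proves the assertion of section 5.1.

### D.2 Bounding the size under regular noise

We sort the observations by the scale on which their noise density is flat. At each scale we extract a uniform component from the noise and condition on everything else. This works because claim B.2 allows an arbitrary mean vector.

Write $p_i$ for the density of $\eta_i$. Replace $\rho_i$ by $\min(\rho_i,\sigma)$, which preserves both the Lipschitz property and the inequality in definition 3.1. Fix $j\ge0$, and put

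$$r=2^{-j}\sigma,\qquad\theta=r/4,\qquad A_i=\{s:\ r/2<\rho_i(s)\le r\},$$

$$T_j=\sum_iE\big[J_{ii}(y)\,1\{\eta_i\in A_i\}\big].$$

The vector $y$ has a density and $\rho_i(\eta_i)>0$ almost surely. So claim B.1 gives $ED\le\sum_jT_j$.

**Claim D.1** $\quad T_j\le\min\big\{l\,2^{-jq},\ C_q(lb^2)^{1/3}\,2^{j(2-q)/3}\big\}.$

**Proof:** The first bound follows from $J_{ii}\le1$.

For the second, let $A_i^+$ be the set of points within distance $\theta/2$ of $A_i$. On this set $\theta<\rho_i\le9r/8$. Therefore, for every $u$,

$$\frac1{4\theta}\int_{A_i^+\cap[u-\theta,u+\theta]}p_i(s)\,ds\le p_i(u).$$

We may consequently generate the $\eta_i$, independently, as follows. With probability $\frac12\int_{A_i^+}p_i$, mark the index $i$. If it is marked, draw $s_i$ from $p_i$ conditioned on $A_i^+$, draw $\zeta_i$ independently and uniformly from $[-\theta,\theta]$, and set $\eta_i=s_i+\zeta_i$. Otherwise draw $\eta_i$ from the normalized remainder of $p_i$, and set $\zeta_i=0$. The marked set $I$ satisfies $E|I|\le l(9r/(8\sigma))^q$.

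Condition on $I$ and on $y-\zeta$. For a Lipschitz function $\psi$ and $i\in I$, integration by parts gives $E[\zeta_i\psi(\zeta_i)]=\frac12E[(\theta^2-\zeta_i^2)\psi'(\zeta_i)]$. Together with claim B.2, this yields

$$\sum_{i\in I}E\Big[\frac{\theta^2-\zeta_i^2}2J_{ii}(y)\Big]=E\langle\zeta,\Pi(y)-\Pi(y-\zeta)\rangle\le EW_I(\zeta_I).$$

The function $W_I$ is convex. Its expectation does not decrease when each $\zeta_i$ is replaced by $\theta\operatorname{sign}(z_i)$. By Jensen's inequality, it does not decrease when that variable is replaced in turn by $\theta\sqrt{\pi/2}\,z_i$. Claim C.2 therefore bounds the right side by $C\theta^2(\kappa|I|M^2/\theta^2)^{1/3}$. Removing the conditioning and using the concavity of the cube root,

$$\sum_iE\Big[1\{i\in I\}\frac{\theta^2-\zeta_i^2}2J_{ii}(y)\Big]\le C_q\,\theta^2(lb^2)^{1/3}\,2^{j(2-q)/3}.\tag{8}$$

Let $\bar J_i(u)=E[J_{ii}(y)\mid\eta_i=u]\ge0$. By independence of the coordinates, the $i$-th term on the left of (8) equals $\int\bar J_i(u)\,\omega_i(u)\,du$, where

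$$\omega_i(u)=\frac1{8\theta}\int_{A_i^+}p_i(s)\big(\theta^2-(u-s)^2\big)_+\,ds .$$

If $u\in A_i$ and $|s-u|\le\theta/2$, then $s\in A_i^+$ and $p_i(s)\ge p_i(u)/2$. Thus $\omega_i\ge\frac3{64}\theta^2p_i$ on $A_i$, and the left side of (8) is at least $\frac3{64}\theta^2T_j$. □

If $q>2$, the second bound in claim D.1 sums to $C_q(lb^2)^{1/3}$.

If $q\le2$, the two bounds agree, apart from the constant, at $2^j=(l/b)^{1/(q+1)}$. Their common value is $(lb^q)^{1/(q+1)}$. For $q<2$, the smaller bound decays geometrically on both sides of this point. For $q=2$, it is constant over the $O(\ln(2+l/b))$ terms before this point and decays geometrically afterwards. This proves theorem 4.2. □

### D.3 The lower bounds

Take $M=1$. Assign to each index $i$ a cluster $\nu(i)\in\{1,\dots,N\}$ and an offset $\xi_i\in R^k$ with $|\xi_i|\le1$. The *decoupled model* has the node vectors

$$g_{\nu,t}=\big(G(\xi_i-t)\,1\{\nu(i)=\nu\}\big)_{i\le l}.$$

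Define $\mathcal A^\infty$, $K_n^\infty$, $K^\infty$ and $\hat n^\infty$ from these vectors as in appendix A. Let $e_1,\dots,e_k$ be the standard basis of $R^k$.

**Claim D.2** *Let $\hat n^\Delta$ be the selected size for inputs with $|x_i-\xi_i-\nu(i)\Delta e_1|\le1/\Delta$. For every $y$,*

$$\liminf_{\Delta\to\infty}\hat n^\Delta(y)\ge\hat n^\infty(y).$$

**Proof:** Every $t$ is at distance at least $\Delta/2$ from all but at most one of the points $\nu\Delta e_1$. Hence $g_t$ is uniformly close to $g_{\nu,t-\nu\Delta e_1}$ for the nearest cluster $\nu$. Conversely, $g_{\nu,t}$ is uniformly close to $g_{t+\nu\Delta e_1}$ if $|t|\le\Delta/2$, and to $0$ otherwise.

So $\mathcal A$, and with it each $K_n$ and $K$, converges in Hausdorff distance to its decoupled version. The projections of $y$ then converge too. If they lie in $K_n$ along a sequence $\Delta\to\infty$, their limit lies in $K_n^\infty$. □

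By Fatou's lemma, it suffices to prove the lower bounds in the decoupled model.

For parts (a) and (b), take all $\xi_i=0$ and choose the $\nu(i)$ independently and uniformly. Draw $x_i$ uniformly from the ball of radius $1/\Delta$ about $\nu(i)\Delta e_1$. An element of $K^\infty$ takes a constant value $\beta_\nu$ on each occupied cluster, with $\sum|\beta_\nu|\le1$. It needs one node for each nonzero $\beta_\nu$.

**Proof of theorem 4.3(a):** Let $N=\lfloor(l/32)^{1/3}\rfloor$. Some cluster is empty with probability at most $Ne^{-l/N}\le1/4$.

Let $m_\nu$ be the size of cluster $\nu$, and let $\bar\eta_\nu$ be its mean response, taken as zero if the cluster is empty. Then $E\bar\eta_\nu^2\le E[2/(m_\nu+1)]\le2N/l$, so

$$E\sum_\nu|\bar\eta_\nu|\le\sqrt{2N^3/l}\le1/4.$$

With probability at least $1/2$, all clusters are occupied and $\sum|\bar\eta_\nu|\le1$. The fit is then $\beta_\nu=\bar\eta_\nu$. These numbers are almost surely nonzero, so $\hat n^\infty=N$. □

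**Proof of theorem 4.3(b):** Let $N=l^2$. With probability at least $1/2$ the $\nu(i)$ are distinct, and we condition on this event. Then $K^\infty$ is the unit $\ell_1$ ball. The fitted values have magnitudes $(|\eta_i|-\vartheta)_+$ for some $\vartheta\ge0$, and these magnitudes sum to 1 if $\vartheta>0$. For two-valued noise they all equal $1/l$, so $\hat n^\infty=l$.

For the density (2), put $m=l^{1/(q+1)}$ and $Z=\#\{i:|\eta_i|>1-1/m\}$. The variable $Z$ is binomial with mean $m$. If $\vartheta\le1-1/m$, then $\hat n^\infty\ge Z$. Otherwise the magnitudes are less than $1/m$ and sum to 1, so $\hat n^\infty\ge m$. Therefore

$$E\hat n^\infty\ge E\min(Z,m)=m-\tfrac12E|Z-m|\ge m-\tfrac12\sqrt m\ge m/2.\qquad\square$$

For part (c), we choose a target that pins the centers to the vertices of a cube. Least squares can then follow the noise only by adding nodes. Define the power series $\chi$ by

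$$\chi(s^2)=16\big(\cosh(s/4)-1\big)-\big(\cosh(s/2)-1\big).$$

**Claim D.3** *Let $1\le d\le k$ and $\Phi(t)=e^{-|t|^2/2}\sum_{j\le d}\chi(t_j^2)$. There is an $a>0$ with $1<da^2<3$ such that $|\Phi|$ attains its maximum exactly on $\{-a,a\}^d\times\{0\}^{k-d}$, and $\Phi>0$ there.*

**Proof:** At a maximizer the last $k-d$ coordinates vanish, so assume they do. We have

$$\chi(u)=\frac38u-\sum_{m\ge3}\frac{4^m-16}{16^m(2m)!}\,u^m,$$

so $\chi$ is strictly concave on $[0,\infty)$. Put $R=|t|^2$. The bounds $R^me^{-R/2}\le2^mm!$ and $m!/(2m)!\le1/120$, for $m\ge3$, give

$$\tfrac38Re^{-R/2}-\tfrac1{480}\le\Phi(t)\le\tfrac38Re^{-R/2}.$$

Thus $\Phi\ge-1/480$ everywhere, $\Phi>0.27$ when $R=2$, and $\Phi<0.26$ when $R\notin(1,3)$. So every maximizer of $|\Phi|$ has $\Phi>0$ and $1<R<3$.

Strict concavity forces $t_j^2=R/d$ for all $j\le d$. The function $e^{-R/2}\chi(R/d)$ is strictly log-concave on the interval where it is positive, so the best $R$ is unique. □

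**Proof of theorem 4.3(c):** Put

$$d=\min\{k,\lfloor\sqrt{l/5}\rfloor\},\qquad N=\lfloor(l/(5d^2))^{1/3}\rfloor.$$

In each of $N$ clusters, use the $4d+1$ offsets $0$, $\pm e_j/4$, $\pm e_j/2$ $(j\le d)$, each repeated $N^2d$ times. This takes at most $l$ observations. Place the remaining ones at offset $0$ of the first cluster.

Since $e^{-|t|^2/2}e^{\xi\cdot t}=e^{|\xi|^2/2}G(\xi-t)$, there is a vector $r\in R^l$ such that $\langle r,g_{\nu,t}\rangle=\Phi(t)$ for all $\nu$ and $t$. We can take it constant on the copies of each input. By claim D.3, the face of $K^\infty$ on which $\langle r,\cdot\rangle$ is largest is the polytope

$$F=\operatorname{conv}\{g_{\nu,a\varepsilon}:\ \nu\le N,\ \varepsilon\in\{-1,1\}^d\}.$$

The same claim shows that a point of $F\cap K_n^\infty$ is a convex combination of at most $n$ of these generators.

At the offset $he_j$ of cluster $\nu$, the entry of $g_{\nu,a\varepsilon}$ is $e^{-(da^2+h^2)/2}(\cosh ah+\varepsilon_j\sinh ah)$. Hence

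$$g_{\nu,a\varepsilon}=u_\nu+\sum_{j\le d}\varepsilon_ju_{\nu j},$$

where the $Nd$ vectors $u_{\nu j}$ have disjoint supports. The offsets with $h=\pm1/2$ alone give

$$|u_{\nu j}|^2\ge2N^2d\,e^{-13/4}a^2/4\ge N^2/64 .$$

Give every cluster weight $1/N$. This shows that $F$ contains a cube of dimension $Nd$ and half-side $1/8$, centered at $u_*=\frac1N\sum_\nu u_\nu$.

Let $\Pi_F$ be the projection onto $F$, with Jacobian $J_F$, and put $v=\Pi_F(u_*+z)-u_*$. This vector maximizes $2\langle z,v\rangle-|v|^2$ over $F-u_*$. Comparing it with the best vertex of the cube,

$$E\operatorname{tr}J_F=E\langle z,v\rangle\ge\frac{Nd}2\Big(\frac14\sqrt{\frac2\pi}-\frac1{64}\Big)\ge\frac{Nd}{11}.$$

Let $n_F(z)$ be the least $n$ with $\Pi_F(u_*+z)\in K_n^\infty$. On $\{n_F=n\}$, the projection takes values in finitely many affine spaces of dimension at most $n-1$. A Lipschitz function has zero derivative almost everywhere on each of its level sets. So $J_F$ has rank at most $n-1$ almost everywhere on $\{n_F=n\}$. Hence $En_F\ge E\operatorname{tr}J_F\ge Nd/11$.

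Finally, let $\mu=u_*+Ar$ with $A>0$. This vector is constant on copies of an input, so it consists of the values of a target $f_0$. The decoupled fit maximizes $2A\langle r,u\rangle-|u-u_*-z|^2$ over $u\in K^\infty$. As $A\to\infty$, any limit point of the fit lies in $F$ and is at least as close to $u_*+z$ as every point of $F$. So the fit converges to $\Pi_F(u_*+z)$.

The sets $K_n^\infty$ are closed, so $\liminf_A\hat n^\infty\ge n_F$. By Fatou's lemma, for large $A$,

$$E\hat n^\infty\ge Nd/12\ge c\,(ld)^{1/3}\ge c\min\{(kl)^{1/3},l^{1/2}\}.\qquad\square$$

### D.4 Comparison with the smallest adequate network

Rescale so that $\sigma=1$. By (5), $ED\le w$ and $l\mathcal E\le w$. So every point of $K$ lies within $\sqrt w$ of $K_{n_*}$, and it is enough to show that $w\le CL^2n_*$.

*Nets.* Put $\epsilon=1/(2l(1+M))$. The map $t\mapsto g_t$ is $\sqrt l$-Lipschitz. Moreover $|g_t|\le\epsilon$ unless $t$ is within $\sqrt{2\ln(\sqrt l/\epsilon)}$ of an input. Hence $\{g_t\}\cup\{0\}$ contains an $\epsilon$-net of size at most $e^{CL}$.

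Round the nodes of a network to this net, and round its weight vector to within $1/(2\sqrt l)$ in $\ell_1$. This gives a 1-net of $K_{n_*}$ of size at most $e^{Cn_*L}$. Therefore $K$ is covered by at most $e^{Cn_*L}$ balls of radius $1+\sqrt w$.

*Volumes.* Let $m=\lceil n_*L\rceil$. Choose $g_{t_1},\dots,g_{t_m}$ successively, each as far as possible from the span of its predecessors. Let $V$ be their span, and put $h=\sup_t\operatorname{dist}(g_t,V)$. Each of the successive distances is at least $h$.

If $h>0$, then $K\cap V$ contains the cross-polytope with vertices $\pm Mg_{t_j}$, whose $m$-dimensional volume is at least $(2Mh)^m/m!$. The unit ball of $V$ has volume at most $(2\pi e/m)^{m/2}$. Thus

$$(2Mh/m)^m\le e^{Cn_*L}(1+\sqrt w)^m(2\pi e/m)^{m/2}.$$

It follows that $Mh\le C(1+\sqrt w)\sqrt m$, and this also holds if $h=0$.

*Conclusion.* Apply (7) with this $V$. The Gaussian maximal inequality on the $\epsilon$-net bounds the expected supremum there by $Ch\sqrt L+\epsilon\sqrt l$. Hence

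$$w\le m+2+C(1+\sqrt w)\sqrt{mL}.$$

Since $L\ge\ln2$, solving for $w$ gives $w\le CmL\le CL^2n_*$. This proves theorem 4.4. □

### D.5 Uniqueness

**Claim D.4** *Let $s(k+1)<l$. For almost every $(x_1,\dots,x_l)$, any $s$ distinct centers have linearly independent vectors $g_t$.*

**Proof:** Let $\Omega\subset R^{s(k+1)}$ be the open set of parameters $(\beta,t_1,\dots,t_s)$ with $\beta\ne0$ and distinct centers. Each corresponding network $f$ is analytic and not identically zero. So at any zero $x$ of $f$ there is a multi-index $\alpha$ with $\partial^\alpha f(x)=0$ and $\nabla\partial^\alpha f(x)\ne0$.

Fix $\alpha_1,\dots,\alpha_l$. These conditions at $x_1,\dots,x_l$ define a smooth submanifold of $\Omega\times R^{lk}$ of codimension $l$. Its dimension is less than $lk$, so its projection to $R^{lk}$ is a null set. The countable union of these projections contains all the exceptional inputs. □

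Suppose the inputs satisfy claim D.4 for every admissible $s$, and suppose $(k+1)(D+2)<l$. Put $r=y-\Pi(y)$. Any minimizer $\lambda*G$ satisfies

$$\int\langle r,g_t\rangle\,d\lambda(t)=\langle r,\Pi(y)\rangle=M\|r\|_* .$$

So $\lambda$ is carried by $T=\{t:|\langle r,g_t\rangle|=\|r\|_*\}$.

For each $t\in T$, one of $\pm Mg_t$ lies in $F(y)$. These vectors therefore span at most $D+1$ dimensions. By claim D.4 with $s=D+2$, the set $T$ has at most $D+1$ elements, and their vectors are independent. Hence $\Pi(y)$ determines $\lambda$, and $\hat f$ is unique. For $n\ge\hat n$, the estimator $\hat f_{n,l}$ is a minimizer over $\mathcal F$, so it equals $\hat f$.

Part (a) of corollary 4.5 now follows from (6). Part (b) follows from Markov's inequality, since section D.2 gives $ED=o(l)$. □
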